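\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{^{\top}}
\newcommand{\Nor}{\mathrm N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A sharp threshold for sampling posteriors with hidden\\ low-dimensional non-Gaussian structure}
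\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension-reduction samplers for Bayesian inverse problems rest on the premise that a posterior with few strongly non-Gaussian directions is tractable even when these directions are unknown. We determine when this is true in the following model. The prior is standard Gaussian on $\R^d$, and the negative log-likelihood is a sum of two unknown terms. The first is a convex quadratic given $r$ hidden coordinates, on which it may depend in any smooth way, so that multiple modes, curved ridges and funnels are allowed. The second is a convex remainder with curvature at most $\beta$. If the hidden directions are revealed, sampling takes polynomial time for every $\beta$. If they are not, we prove that for each fixed $r$ polynomially many likelihood evaluations suffice if and only if $\beta\le1$, that is, if and only if the remainder is no more informative than the prior. For $\beta<1$ a gradient-free Markov chain converges in polynomial time from every starting point, learning included. For $\beta>1$ every algorithm needs exponentially many evaluations in $d$, even for $r=1$ and with derivatives of all orders. The exponential rate is of order $\log\beta$, up to a squared logarithm near the threshold. When the hidden coordinates enter through a localised additive term and $\beta<1$, the cost is linear in $d$ up to logarithms, which is optimal.
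\end{abstract}

\noindent\textbf{Keywords:} Markov chain Monte Carlo, gradient-free sampling, Bayesian inverse problems, likelihood-informed subspace, query complexity, phase transition

\section{Introduction}\label{sec:intro}

In a Bayesian inverse problem, the posterior is obtained by reweighting a prior, usually Gaussian, with a likelihood $e^{-\Phi}$ whose evaluation requires a forward solve \citep{stuart2010}. The cost of a sampler is therefore measured by its number of evaluations of $\Phi$, or \emph{calls}, and the main concern is how this number grows with the dimension $d$. Log-concave posteriors can be sampled with polynomially many calls \citep{lovasz2007}, whereas general smooth posteriors need exponentially many \citep{ge2018,he2025}. Many posteriors of practical interest lie in between. They can have several modes or curved ridges, but only a few directions are responsible for these features.

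A large body of methods exploits low-dimensional structure of this kind. Likelihood-informed subspaces \citep{cui2014,spantini2015,cui2016} and active subspaces \citep{constantine2016} retain the directions in which the data dominate the prior. In the former, the natural dividing line is the value $1$ for the eigenvalues of the prior-preconditioned Hessian of $\Phi$. The error of the reduction is well understood \citep{zahm2022,cuitong2022}, but the sharpest bounds involve averages over the posterior, so they do not by themselves bound the cost of finding the subspace. Another line of work treats a large block of variables analytically because it is Gaussian, or nearly so, given a few others \citep{rue2009,gallego2026}. There the split is obtained from the specification of the model.

\citet{wang2026} recently combined the two ideas for black-box likelihoods. Their NQU sampler learns, from values of $\Phi$, a small non-Gaussian block, an approximately quadratic block and an uninformative block, and it performs well in experiments. Its mixing theory covers likelihoods that equal the learned model up to a bounded error. The authors show that their learning step can miss an informed direction even when all their assumptions hold. They leave open the effect of unbounded errors, such as information left in the last block, the treatment of curved coupling between the blocks, and the growth of the learning budget with $d$. Behind these questions is one that does not depend on any particular method: when does the mere existence of a small non-Gaussian block make a posterior tractable?

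The complexity results known to us do not answer this question. Functions of a few unknown linear forms can be learned from point values under nondegeneracy conditions \citep{fornasier2012}, but here such a function is observed only after an unknown function of all $d$ variables has been added to it. \citet{koehler2022} sample Ising models in polynomial time when all but a bounded number of eigenvalues of the interaction matrix lie in an interval of length one. This is the closest positive result in spirit, but the exceptional directions can be read off from the given matrix. For an arbitrary $L$-Lipschitz $\Phi$, the optimal dimension-free cost is of order $Le^{L^2/8}$ \citep{vence2026}. The hard instances there hide a bump whose non-convexity is not confined to a fixed low-dimensional subspace.

In this paper we show that the answer is governed by a sharp threshold, located exactly at the prior precision. We take $\Phi=F+\psi$, where $F$ is a convex quadratic given $r$ unknown coordinates and $\psi$ is a convex remainder with curvature at most $\beta$ in prior units. For fixed $r$ and polynomial regularity bounds, the cost is polynomial in $d$ for $\beta\le1$ and exponential for $\beta>1$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The transition is caused entirely by the need to find the directions, since with known directions the cost is polynomial for every $\beta$. The positive result needs no identifiability condition, no gradients and no warm start, and it covers curved coupling and unbounded remainders of full rank. For a localised additive non-Gaussian term, the budget is linear in $d$ up to logarithms (Theorem~\ref{thm:linear}).

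The reason for the threshold is easiest to see in the additive case. The Hessian of $F$ then depends on $r$ coordinates only, so a design of size exponential in $r$ meets essentially all its values. The remainder can conceal up to $\beta$ units of negative curvature at the design points and stop doing so elsewhere, and the prior can absorb one unit. The proofs must show that the visible negative curvature can be removed with few directions, that curved coupling can be reduced to the additive case, and that any excess of $\beta$ over $1$ suffices to hide a dominant mode.

\section{The sampler}\label{sec:method}

\subsection{Setting and assumptions}\label{sec:setup}

After whitening, the prior is $\Nor(0,I_d)$ and the posterior is
\[
\pi(x)\propto e^{-V(x)},\qquad V(x)=\tfrac12|x|^2+\Phi(x).
\]
We write $P_\cS$ for the orthogonal projection onto a subspace $\cS$, and $G|_\cS$ for the compression to $\cS$ of a symmetric matrix $G$. Norms of matrices and derivatives are operator norms unless marked otherwise, and constants in $O(\cdot)$ are absolute. Let $d\ge2$, $1\le r\le d$, $\beta\ge0$, $M\ge\max\{1,\beta\}$ and $R\ge1$. The class $\cC(d,r,\beta,M,R)$ consists of the continuous functions $\Phi=F+\psi$ on $\R^d$ with the following properties.
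\begin{description}[leftmargin=1.5em,style=nextline]
\item[B1 (conditionally Gaussian part)] There is an $r$-dimensional subspace $\cN$ such that, with $\cQ=\cN^\perp$, $a=P_\cN x$ and $c=P_\cQ x$,
\[
F(x)=\phi(a)+b(a)\T c+\tfrac12c\T H(a)c,\qquad H(a)\succeq0 .
\]
\item[B2 (remainder)] $\psi$ is twice differentiable and $0\preceq\nabla^2\psi\preceq\beta I$ on $\R^d$.
\item[B3 (regularity)] On $\{|a|\le3dR\}$, the maps $\phi,b,H$ are $C^3$ and their derivatives of orders $0$ to $3$ are bounded by $M$. Moreover, $\nabla^2\psi$ is $M$-Lipschitz and $|\nabla\psi(0)|\le M$.
\end{description}
An algorithm knows $(d,r,\beta,M,R)$ and can evaluate $\Phi$. It does not know $\cN$, $F$ or $\psi$. Its target is $\pi_R$, the normalised restriction of $e^{-V}$ to the open ball $B_R$, and we put $Z=\int_{B_R}e^{-V}$. The total variation distance between $\pi_R$ and $\pi$ is $\pi(B_R^c)$. We use exact real arithmetic and count a symmetric eigendecomposition as polynomially many operations.

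The exact class of \citet{wang2026} has $\psi=0$, affine $b$ and constant $H$. Their examples M1--M3, including the curved one, and their example of a missed direction all satisfy B1 with $r=2$ and $\psi=0$. In their terminology, $\beta<1$ means that the remainder informs every direction weakly.

Convexity of $\psi$ is only a normalisation. If $-\alpha I\preceq\nabla^2\psi\preceq\beta I$ with $0\le\alpha<1$, move $\frac\alpha2|x|^2$ from the prior to $\psi$ and rescale $x$. This gives B2 with $(\alpha+\beta)/(1-\alpha)$ in place of $\beta$, and the step can be reversed. The threshold below then reads $2\alpha+\beta=1$; for a symmetric bound on $\nabla^2\psi$ it is $1/3$.

\subsection{Learning the blocks}\label{sec:learn}

Learning does not try to recover $\cN$, which need not be identifiable. It looks for a partition of $B_R$ into flat pieces of small codimension on which $V$ is convex. Fix a tolerance $\eta\in(0,\frac12]$ and put
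\[
K=dMR/\eta,\qquad T=K^{C_1},\qquad\delta=K^{-C_2},
\]
where first $C_1$ and then $C_2$ are sufficiently large absolute constants. Let $\hat D(y)$ be the forward-difference Hessian of $\Phi$ at $y$ with step $\delta$, which costs $O(d^2)$ calls. There is an \emph{exhaustive} variant, with $m_2=r$, and a \emph{convex} variant, with $m_2=\lceil3r/\eta\rceil$. In both, $m_1=4r^2$ and $m=m_1+m_2+r+1$.

Step~1 (distant differences) deals with curved coupling. It computes $\hat D(y)$ at all points of $\delta\mathbb Z^d\cap[-2T,2T]^d$ with at most $r+2$ nonzero coordinates. For each pair $y,y'$ it forms the span of the eigenvectors of $\hat D(y)-\hat D(y')$ for the $2r$ eigenvalues of largest modulus. A \emph{candidate} $\cS_1$ is a sum of at most $2r$ such spans, enlarged arbitrarily to dimension $m_1$. There are $K^{O(r^2)}$ candidates.

Step~2 (convexification) is run for every candidate, with fixed orthonormal bases of $\cS_1$ and $\cS_1^\perp$. Round the coordinates of $P_{\cS_1}x$ towards zero to multiples of $\delta$. The points of $B_R$ with a given rounded value $s$ form a \emph{cell}. The design for this cell consists of the points $y_i=s+t_i$, where $t_i\in\cS_1^\perp$ has at most $r$ nonzero coordinates, all in $\delta\mathbb Z\cap[-\sqrt dR,\sqrt dR]$. With $D_i=\hat D(y_i)|_{\cS_1^\perp}+\eta I$, we look for $\cS_2\subseteq\cS_1^\perp$ of dimension $m_2$ such that
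\begin{equation}\label{eq:goal}
D_i|_\cL\succeq-3\eta I\quad\text{for all }i,\qquad \cL=(\cS_1+\cS_2)^\perp .
\end{equation}
The exhaustive variant tries all members of a $\delta$-net of subspaces, which needs no further calls. The convex variant uses the trace as a surrogate for the rank \citep{fazel2001} and approximately solves
\begin{equation}\label{eq:sdp}
\min\{\tr A:\ A\succeq0,\ D_i+A\succeq0\text{ for all }i\}.
\end{equation}
It takes for $\cS_2$ the span of the eigenvectors of $A$ with eigenvalues above $\eta$, enlarged to dimension $m_2$. If either variant fails to produce a subspace of this dimension, $\cS_2$ is arbitrary.

We solve \eqref{eq:sdp} by a standard projected subgradient iteration. For $\tau=1,2,\dots$, start from $A=0$ and repeat the following at most $\lfloor\tau^2/\eta^2\rfloor+1$ times. Search for an index $i$ and a unit vector $v$ with $v\T(D_i+A)v\le-\eta$; the search is only required to succeed when some $D_i+A$ has an eigenvalue below $-2\eta$. If it finds nothing, return $A$. Otherwise replace $A$ by the Frobenius projection of $A+\eta vv\T$ onto $\{A\succeq0,\ \tr A\le\tau\}$.

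Step~3 (random completion) needs no calls and is repeated during sampling. It picks a candidate uniformly at random and a uniformly distributed $(r+1)$-dimensional subspace of $\R^{d-m_1-m_2}$. Through a fixed orthonormal basis of $\cL$, the latter defines a subspace $\cS_3\subseteq\cL$ in each cell. The result is a \emph{structure}, by which we mean coordinates
\[
x=W_1z_1+W_2(z_1)z_2+W_3(z_1)u,\qquad z=(z_1,z_2)\in\R^m,\quad u\in\R^{d-m},
\]
where $[W_1,W_2(z_1),W_3(z_1)]$ is orthogonal and piecewise constant in $z_1$. Here $W_1$ spans $\cS_1$ and $W_2$ spans $\cS_2+\cS_3$. The map $(z,u)\mapsto x$ preserves the norm and, by Fubini's theorem, Lebesgue measure. The points of $B_R$ with a given $z$ form a \emph{leaf} $\ell$, which is a ball of dimension $d-m$ contained in one cell. If $d\le m+r$, we skip learning, reset $m=d$ and use single points, of volume one, as leaves.

\subsection{Sampling with the learned structure}\label{sec:sample}

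The sampler uses tempered transitions \citep{neal1996} with annealed importance weights \citep{neal2001}, the tempering being confined to leaves. By B3, we can fix $L=K^{O(1)}$ with $L\ge d$ such that $V$ is $(L/R)$-Lipschitz on $B_R$. Let $k=\lceil2L\rceil$. On a leaf $\ell$, let $\nu_j\propto e^{-jV/k}$ and let $\mathsf K_j$ consist of $K^{O(1)}$ steps of the lazy Metropolis ball walk for $\nu_j$ (Appendix~\ref{app:mix}). The radius of its proposals is $1/L$ times the radius of $\ell$.

A \emph{forward path} draws a structure, draws $z$ uniformly from the $m$-dimensional ball $B_R^m$ and $x_0$ uniformly from the leaf of $z$, and then draws $x_j\sim\mathsf K_j(x_{j-1},\cdot)$ for $j=1,\dots,k$. A \emph{backward path} from $x$ draws a structure, sets $x_k=x$, and draws $x_{j-1}\sim\mathsf K_j(x_j,\cdot)$ for $j=k,\dots,1$ in the leaf through $x$. Either path has the weight
\[
\cW=\vol(B_R^m)\,\vol(\ell)\,\exp\Big\{-\frac1k\sum_{j=0}^{k-1}V(x_j)\Big\}
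\]
and costs $K^{O(1)}$ calls. The resulting chain is Algorithm~\ref{alg:main}, and $\mathsf P$ denotes its kernel.

\begin{algorithm}[ht]
\caption{Sampling with hidden non-Gaussian directions}\label{alg:main}
\begin{algorithmic}[1]
\Require black box $\Phi$; parameters $d,r,\beta,M,R,\eta$; any starting point $x\in B_R$
\State \textbf{Step 1}: list the candidates $\cS_1$
\State \textbf{Step 2}: compute $\cS_2$ for each candidate and cell \Comment{$K^{O(r^2)}$ calls in all}
\For{$n=1,2,\dots$}
\State run a backward path from $x$, with weight $\cW$
\State independently run a forward path, with end point $x'$ and weight $\cW'$
\State set $x\gets x'$ with probability $\min\{1,\cW'/\cW\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}

\subsection{Learnability}\label{sec:learnability}

Call a finite family of symmetric matrices $G_i$ \emph{$r$-structured} if there is a subspace $\cQ'$ of codimension at most $r$ such that $(G_i-G_j)v=0$ and $v\T G_iv\ge0$ for all $i,j$ and all $v\in\cQ'$. Hessians of $F$ have this property when $b$ is affine and $H$ is constant. The property is inherited by compressions to a subspace.

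\begin{proposition}\label{prop:convexify}
Let $(G_i)$ be $r$-structured.
\begin{enumerate}[label=(\roman*)]
\item If $B\succ0$ and $G_i+B\succeq0$ for all $i$, then there is a subspace $\cE$ of dimension at most $r$ such that $G_i+P_\cE BP_\cE\succeq0$ for all $i$.
\item Let $0\preceq D_i-G_i\preceq(\beta+2\eta)I$ and $\|D_i\|\le\Lambda$, where $\Lambda\ge1$ and $\beta+4\eta\le1$. Then the iteration for \eqref{eq:sdp} stops after $(r\Lambda/\eta)^{O(1)}$ updates. Its output $A$ has at most $3r/\eta$ eigenvalues above $\eta$, and $D_i\succeq-3\eta I$ on the orthogonal complement of their eigenvectors.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:convexify} contains the proof. The bound on the dimension in (ii) involves neither the number of matrices nor their size, so stiff Gaussian directions and sharp non-Gaussian features do not enlarge it. The next result, proved in Appendix~\ref{app:learn}, shows that Step~1 reduces general $b$ and $H$ to the $r$-structured case and that Step~3 removes whatever the prior cannot absorb.

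\begin{proposition}\label{prop:learn}
Let $\Phi\in\cC(d,r,\beta,M,R)$, and in the convex variant assume $\beta+4\eta\le1$. For every $x\in B_R$, the function $V$ is convex on the leaf through $x$ with probability at least
\[
K^{-O(r^2)}\,\bar\beta^{-rd/2},\qquad \bar\beta=\max\Big\{1,\frac{\beta+5\eta}{1-\eta}\Big\}.
\]
\end{proposition}

\subsection{Invariance and mixing}\label{sec:mixing}

The sampler never needs to recognise a good structure. It is enough to draw one occasionally.

\begin{proposition}\label{prop:mix}
For every continuous $\Phi$ and every distribution of structures, $\mathsf P$ is reversible with respect to $\pi_R$. Suppose that $V$ is $(L/R)$-Lipschitz on $B_R$ and that, for every $x\in B_R$, it is convex on the leaf through $x$ with probability at least $p$. Then
\[
\mathsf P(x,\cdot)\ \ge\ \frac{p^2}{400\,(2L)^m}\,\pi_R(\cdot)\qquad\text{for all }x\in B_R .
\]
\end{proposition}

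This is proved in Appendix~\ref{app:mix}. Together, the two propositions give the upper bounds.

\begin{theorem}\label{thm:upper}
Let $\Phi\in\cC(d,r,\beta,M,R)$ and $0<\varepsilon\le\frac12$. From every starting point, Algorithm~\ref{alg:main} comes within total variation distance $\varepsilon$ of $\pi_R$ at the following cost, learning included.
\begin{enumerate}[label=(\roman*)]
\item For every $\beta$, the exhaustive variant with $\eta=1/(rd)$ needs at most
\[
(dMR)^{O(r^2)}\,\max\{1,\beta\}^{rd}\,\log(1/\varepsilon)\quad\text{calls}.
\]
\item For $\beta<1$, the convex variant with $\eta=(1-\beta)/6$ needs at most
\[
\Big(\frac{dMR}{1-\beta}\Big)^{O(r^2+r/(1-\beta))}\log(1/\varepsilon)\quad\text{calls and operations}.
\]
\item If $\cN$ is given and the structure with $z=a$ is used, then $(dMR)^{O(r)}\log(1/\varepsilon)$ calls and operations suffice for every $\beta$.
\end{enumerate}
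\end{theorem}

\begin{proof}
By Proposition~\ref{prop:mix} and Doeblin's argument, $\lceil400(2L)^mp^{-2}\log(1/\varepsilon)\rceil$ iterations suffice. In (i) and (ii), take $p$ from Proposition~\ref{prop:learn}. In (i), $m=O(r^2)$ and $\bar\beta^{rd}\le4e^5\max\{1,\beta\}^{rd}$. In (ii), $m=O(r^2+r/(1-\beta))$ and $\bar\beta=1$, and Step~2 takes $K^{O(r^2)}$ operations (Appendix~\ref{app:learn}). In (iii), take $\eta=\frac12$; here $m=r$, and $p=1$ by B1 and B2.
\end{proof}

\subsection{The threshold}\label{sec:threshold}

For the lower bound we allow \emph{local queries} \citep{nemirovski1983}. A local query at $x\in\R^d$ returns any information determined by the germ of $\Phi$ at $x$, such as its value and all its derivatives that exist. For $\beta>1$ let
\[
I(\beta)=\frac{\log\beta}{\log^2\{2+(\beta-1)^{-1}\}} .
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\beta>1$, $d\ge d_0(\beta)$, $R=d$ and $M=d^5$. For every randomised adaptive algorithm that makes at most $n$ local queries, there is $\Phi\in\cC(d,1,\beta,M,R)$, with $b=0$, $H=0$ and $\pi(B_R^c)\le e^{-d}$, for which the law of the output is at total variation distance at least
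\[
1-e^{-d}-(n+1)\,e^{-c_0I(\beta)d}
\]
from both $\pi$ and $\pi_R$.
\end{theorem}

The hard likelihoods, built in Appendix~\ref{app:lower}, have the form $\phi(w\T x)+\psi(x)$, so their posteriors are strongly log-concave given the single coordinate $w\T x$. Hiding a mode in a random cone is a familiar device; see, for example, \citet{ge2018} and \citet{vence2026}. The difficulty here is that $\phi(w\T x)$ is present in the whole space. Outside the cone, $\psi$ must cancel it exactly, while remaining convex with curvature that may be only slightly above $1$.

\begin{corollary}\label{cor:threshold}
Fix $r$ and $\beta$. Let $n_d$ be the least number of calls with which some algorithm samples $\pi_R$ to total variation error $\frac14$ for all $\Phi\in\cC(d,r,\beta,d^5,d)$. If $\beta\le1$, then $n_d\le d^{O(r^2)}$. If $\beta>1$, then
\[
c_0I(\beta)\ \le\ \liminf_{d\to\infty}\frac{\log n_d}d\ \le\ \limsup_{d\to\infty}\frac{\log n_d}d\ \le\ r\log\beta .
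\]
The same holds with local queries in place of calls.
\end{corollary}

This follows from Theorems~\ref{thm:upper}(i) and~\ref{thm:lower}, because the hard instances belong to the class for every $r$. For fixed $r$, the two rates agree up to a constant factor for $\beta\ge2$, and up to a factor of order $\log^2(\beta-1)$ as $\beta\downarrow1$. Access to gradients and Hessians of $\Phi$ does not move the threshold, whereas by Theorem~\ref{thm:upper}(iii) knowledge of $\cN$ removes it.

\subsection{The learning budget}\label{sec:linear}

When the non-Gaussian term is additive and localised, Step~1 is unnecessary and Step~2 can use a random design whose size does not depend on $d$.

\begin{theorem}\label{thm:linear}
Let $\Phi(x)=\phi(P_\cN x)+q(x)+\psi(x)$, where $\dim\cN=r$, all three terms are unknown and $|\nabla\Phi(0)|\le M\sqrt d$. Suppose that $\phi$ is $C^3$, vanishes for $|a|\ge M$ and has derivatives of orders $0$ to $3$ bounded by $M$; that $q$ is a convex quadratic with $\|\nabla^2q\|\le M$; and that $\psi$ satisfies B2 with $\beta<1$ and has an $M$-Lipschitz Hessian. Let $0<\varepsilon\le\frac12$ and $K_0=rM/\{(1-\beta)\varepsilon\}$.
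\begin{enumerate}[label=(\roman*)]
\item With $K_0^{O(r)}\,d\log d$ calls one can find, with probability at least $1-\varepsilon$, a subspace $\cS$ of dimension at most $18r/(1-\beta)$ such that $\nabla^2V(x)|_{\cS^\perp}\succeq\frac13(1-\beta)I$ for all $x\in\R^d$.
\item With $K_0^{O(r/(1-\beta))}\,d\,(\log2d)^{O(1)}$ calls one can sample $\pi$ to total variation error $\varepsilon$.
\item If $M\ge4$ and $d$ is large, no algorithm achieves error $\frac12$ on this class with $d/2$ calls.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:linear} gives the proof. The budget is nearly linear although $q$ may have of order $d^2$ unknown coefficients, and no condition on the Hermite expansion of $\phi$ is needed. It is also polynomial in $M$, whereas treating $\phi$ as a bounded perturbation would cost a factor exponential in $M$.

\section{Conclusion}\label{sec:conclusion}

For the class B1--B3 with fixed $r$, a hidden non-Gaussian block can be exploited with polynomially many calls exactly when the unstructured part of the likelihood is no more informative than the prior. The comparison with the prior precision, which is used in dimension reduction to decide which directions matter statistically, thus also marks the boundary between polynomial and exponential cost.

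The results have limitations. Algorithm~\ref{alg:main} is designed to locate the threshold, and its exponents are too large for practical use; we report no experiments. It relies on noise-free evaluations, and its cost is polynomial in the regularity bound $M$, which can be very large for funnels with exponentially varying scales. The lower bound is a worst-case statement, and its instances place the posterior far in the tail of the prior along the hidden direction.

Several questions remain open. At $\beta=1$ we obtain polynomially many calls but not polynomial time. We have not closed the logarithmic gap in the rate as $\beta\downarrow1$, and we do not know whether the exponent $O(r^2)$ can be lowered to $O(r)$. On the practical side, the programme \eqref{eq:sdp} needs only Hessian--vector products and could be tested as a rule for selecting the non-Gaussian block in existing samplers.

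\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:convexify}}\label{app:convexify}

(i) With respect to $\cQ'^\perp\oplus\cQ'$, only the upper left block of $G_i+B$ depends on $i$. Write the blocks, and define $G_*$, by
\[
G_i+B=\begin{pmatrix}X_i&Y\\Y\T&C\end{pmatrix},\qquad G_*+B=\begin{pmatrix}YC^{-1}Y\T&Y\\Y\T&C\end{pmatrix}.
\]
Here $C\succ0$, because $G_i|_{\cQ'}\succeq0$ and $B\succ0$. By the Schur complement criterion, $G_*+B\succeq0$ and $X_i\succeq YC^{-1}Y\T$, so $G_i\succeq G_*$ for all $i$. Since $G_*|_{\cQ'}=G_i|_{\cQ'}\succeq0$, the span $\cE$ of the eigenvectors of $G_*$ with negative eigenvalues has dimension at most $r$. Finally,
\[
G_i\succeq G_*\succeq P_\cE G_*P_\cE\succeq-P_\cE BP_\cE .
\]

(ii) Let $A^*$ solve \eqref{eq:sdp} and let $\tau^*=\tr A^*$. Part (i) with $B=(\Lambda+1)I$ and the inequality $D_i\succeq G_i$ give $\tau^*\le r(\Lambda+1)$. Suppose $\tau\ge\tau^*$. At every update, $v\T(A^*-A)v\ge\eta$, so
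\[
\|A+\eta vv\T-A^*\|_F^2\le\|A-A^*\|_F^2-\eta^2,
\]
and the projection does not increase the distance to $A^*$. As $\|A^*\|_F\le\tau$, there are at most $\tau^2/\eta^2$ updates. The iteration therefore returns at some $\tau\le\tau^*+1$, which gives the stated count.

The output satisfies $\tr A\le\tau^*+1$ and $D_i+A\succeq-2\eta I$. Hence $G_i+B\succeq0$ for $B=A+I$. By (i), $P_\cE BP_\cE$ is feasible in \eqref{eq:sdp} for some $\cE$ of dimension at most $r$, so
\[
\tr A-1\le\tau^*\le\tr(P_\cE A)+r .
\]
Since $\tr(P_\cE A)$ is at most the sum of the $r$ largest eigenvalues of $A$, the other eigenvalues sum to at most $r+1$. Thus at most $r+(r+1)/\eta\le3r/\eta$ eigenvalues exceed $\eta$. On the complement of their eigenvectors, $A\preceq\eta I$ and therefore $D_i\succeq-3\eta I$.

\subsection{Proof of Proposition~\ref{prop:learn}}\label{app:learn}

We may assume $d>m+r$, since otherwise the leaves are points. Two facts are used repeatedly. First, by B3, on $\{|P_\cN x|\le3dR,\ |x|\le3dT\}$ the Hessians of $F$ and $\Phi$ are Lipschitz with constant $(KT)^{O(1)}$. We choose $C_2$ so large that every error below caused by rounding and finite differences has norm at most $\eta/10$. Second, a compact subset of an $r$-dimensional space contains at most $r$ elements of which every element is a linear combination with coefficients in $[-1,1]$. Indeed, one takes a basis of its span with maximal absolute determinant and applies Cramer's rule. Such a subset is called a \emph{spanner} \citep{awerbuch2008}.

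\paragraph{Step 1.}
For $\xi\in\cQ$ let $\cT_\xi(x)=\nabla^3F(x)[\xi,\cdot,\cdot]$. We claim that some candidate $\cS_1$ satisfies, with $P=P_{\cS_1^\perp}$,
\begin{equation}\label{eq:flat}
\|P\,\cT_\xi(x)P\|\le\frac{\eta}{20dR}\,|\xi|\qquad\text{for all }\xi\in\cQ,\ |x|\le2dR .
\end{equation}
By B1, $\nabla^2F(x+\xi)$ is a polynomial of degree at most two in $\xi\in\cQ$, and $\cT_\xi(x)$ is affine in $x$ along $\cQ$. Moreover $\cT_\xi(x)|_\cQ=0$, so $\cT_\xi(x)$ maps $\cQ$ into $\cN$ and has rank at most $2r$.

Let $\{P_\cN e_j:j\in J\}$ be a spanner of $\{P_\cN e_1,\dots,P_\cN e_d\}$; it is a basis of $\cN$. Then there are vectors $f_l=e_l-\sum_{j\in J}z_{jl}e_j\in\cQ$ with $|z_{jl}|\le1$, and $f_l=0$ for $l\in J$. For any $x$, the point $x^J=x-\sum_lx_lf_l$ is supported on $J$ and satisfies $P_\cN x^J=P_\cN x$ and $|x^J|_\infty\le\sqrt d\,|x|$. In particular, $\xi=\sum_l\xi_lf_l$ for $\xi\in\cQ$. Consequently
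\begin{equation}\label{eq:expand}
\cT_\xi(x)=\sum_l\xi_l\Big[\Big(1-\sum_{l'}x_{l'}\Big)\cT_{f_l}(x^J)+\sum_{l'}x_{l'}\,\cT_{f_l}(x^J+f_{l'})\Big].
\end{equation}
For $|x|\le2dR$, all matrices on the right belong to the compact family
\[
\mathcal F=\{\cT_{f_l}(x^J+f_{l'}):\ |x|\le2dR,\ 1\le l,l'\le d\}.
\]

Let $\cT=\cT_{f_l}(y)\in\mathcal F$, where $y=x^J+f_{l'}$. The points $y\pm Tf_l$ have at most $r+2$ nonzero coordinates, lie in $[-2T,2T]^d$, and have $\cN$-component of norm at most $2dR$. Central differences are exact for quadratics, so
\[
\nabla^2F(y+Tf_l)-\nabla^2F(y-Tf_l)=2T\,\cT ,
\]
while the corresponding difference for $\psi$ has norm at most $\beta$. Rounding gives design points $y_\pm$ with
\[
\big\|(2T)^{-1}\{\hat D(y_+)-\hat D(y_-)\}-\cT\big\|\le\frac{\beta+1}{2T}\le\epsilon_1,\qquad\epsilon_1=M/T .
\]
Let $\mathcal R(\cT)$ be the span that Step~1 forms from this pair. By Weyl's inequality, the discarded eigenvalues of the scaled difference have modulus at most $\epsilon_1$. Thus $\|P_{\mathcal R(\cT)^\perp}\cT\|\le2\epsilon_1$.

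Take a spanner of the set $\{\cT\xi:\cT\in\mathcal F,\ \xi\in\cQ,\ |\xi|\le1\}\subset\cN$. Let $\cS'$ be the sum of the at most $r$ spaces $\mathcal R(\cT)$ belonging to its elements, and let $P'=P_{\cS'^\perp}$. Then
\[
\|P_\cQ\cT P'\|=\|P'\cT P_\cQ\|\le2r\epsilon_1\qquad\text{for all }\cT\in\mathcal F .
\]
Next take a spanner of $\{P_\cN\cT P'v:\cT\in\mathcal F,\ |v|\le1\}\subset\cN$, and add the corresponding spaces $\mathcal R(\cT)$ to $\cS'$. This gives a candidate $\cS_1$. An element of the second spanner satisfies
\[
|PP_\cN\cT P'v|\le|P\cT P'v|+|P_\cQ\cT P'v|\le(2+2r)\epsilon_1 .
\]
Hence, for all $\cT\in\mathcal F$,
\[
\|P\cT P\|\le\|P\cT P'\|\le r(2+2r)\epsilon_1+2r\epsilon_1\le6r^2\epsilon_1 .
\]
By \eqref{eq:expand}, $\|P\cT_\xi(x)P\|\le6r^2\sqrt d\,(1+4d^{3/2}R)\,\epsilon_1|\xi|$, which implies \eqref{eq:flat} when $C_1$ is large.

\paragraph{Step 2.}
Fix this candidate and a cell with label $s$. Let $G(x)=\nabla^2F(x)|_{\cS_1^\perp}$ and $\cQ'=\cQ\cap\cS_1^\perp$, and let $\Pi$ project onto the orthogonal complement of $\cQ'$ in $\cS_1^\perp$, which has dimension at most $r$. The design points satisfy $|t_i|\le dR$ and $|y_i|\le2dR$. For unit vectors $\xi\in\cQ'$ and $v\in\cS_1^\perp$, symmetry of third derivatives and \eqref{eq:flat} give
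\[
\big|v\T\{G(y_i)-G(s)\}\xi\big|=\Big|\int_0^1v\T\cT_\xi(s+\sigma t_i)\,t_i\,d\sigma\Big|\le\eta/20 .
\]
Therefore the matrices $G_i=G(s)+\Pi\{G(y_i)-G(s)\}\Pi$ satisfy $\|G_i-G(y_i)\|\le\eta/10$. They are $r$-structured because $H(a)\succeq0$, and by B2
\begin{equation}\label{eq:sandwich}
0\preceq D_i-G_i\preceq(\beta+2\eta)I .
\end{equation}

Let $x$ lie in the cell and put $x'=s+Px$. A spanner of the projections onto $\cN$ of the basis vectors of $\cS_1^\perp$ yields $t\in\cS_1^\perp$ with $Px-t\in\cQ$ and with at most $r$ nonzero coordinates, each of modulus at most $\sqrt dR$. As $|Px-t|\le2dR$, \eqref{eq:flat} gives $\|G(x')-G(s+t)\|\le\eta/10$. Passing from $x$ to $x'$, and from $t$ to a design vector $t_i$, are roundings. So $\|G(x)-G_i\|\le\eta$ for some $i$, and since $\psi$ is convex,
\begin{equation}\label{eq:cover}
\nabla^2V(x)|_{\cS_1^\perp}\succeq(1-\eta)I+G_i .
\end{equation}

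Both variants achieve \eqref{eq:goal}. For the convex variant this is Proposition~\ref{prop:convexify}(ii). For the exhaustive variant it follows from $D_i|_{\cQ'}\succeq0$ and $\|D_i\|\le K^{O(1)}$, when $C_2$ is large. The bound on $\|D_i\|$ holds for every candidate, because all design points of Step~2 have norm at most $2dR$. Hence the value of \eqref{eq:sdp} is always at most $K^{O(1)}$, and the argument of Appendix~\ref{app:convexify} shows that the iteration always stops after $K^{O(1)}$ updates. This justifies the operation count in Theorem~\ref{thm:upper}(ii).

\paragraph{Step 3.}
By \eqref{eq:goal} and \eqref{eq:sandwich}, $G_i|_\cL\succeq-(\beta+5\eta)I$. Proposition~\ref{prop:convexify}(i) improves this to $G_i|_\cL\succeq-(\beta+5\eta)P_\cE$ for a single subspace $\cE\subseteq\cL$, which we may take to have dimension $r$. Let $\cL'$ be the orthogonal complement of $\cS_3$ in $\cL$; it is the direction of the leaves in the cell. By \eqref{eq:cover}, $V$ is convex on all these leaves if $\|P_\cE P_{\cL'}\|^2\le1/\bar\beta$, that is, if $X=P_{\cL'}|_\cE\preceq\bar\beta^{-1}I$.

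Let $n=\dim\cL>2r+1$. Since $\cL'$ is uniformly distributed of dimension $n-r-1$, the $r\times r$ matrix $X$ has the matrix beta distribution with parameters $(n-r-1)/2$ and $(r+1)/2$ \citep[Section~3.3]{muirhead1982}. Its density on $\{0\prec X\prec I\}$ is proportional to $(\det X)^{(n-2r-2)/2}$. By homogeneity in the $r(r+1)/2$ entries,
\[
\Prob(X\preceq\bar\beta^{-1}I)=\bar\beta^{-r(n-r-1)/2}\ge\bar\beta^{-rd/2}.
\]
The good candidate is drawn, independently, with probability at least $K^{-O(r^2)}$.

\subsection{Proof of Proposition~\ref{prop:mix}}\label{app:mix}

\paragraph{Reversibility.}
For a fixed structure, $\mathsf K_j$ is reversible with respect to $e^{-jV/k}dx$ on $B_R$. Applying this for $j=k,\dots,1$ gives
\[
e^{-V(x_k)}dx_k\prod_{j=1}^k\mathsf K_j(x_j,dx_{j-1})=\exp\Big\{-\frac1k\sum_{j=0}^{k-1}V(x_j)\Big\}\,dx_0\prod_{j=1}^k\mathsf K_j(x_{j-1},dx_j).
\]
In a forward path, $x_0$ has density $1/\{\vol(B_R^m)\vol(\ell)\}$. Let $\mathsf F$ be the law of a forward path and $\mathsf B$ that of a backward path from $x\sim\pi_R$, both including the structure. Then
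\begin{equation}\label{eq:ais}
d\mathsf B=Z^{-1}\cW\,d\mathsf F .
\end{equation}
In stationarity, the accepted pairs of paths therefore have density $Z^{-1}\min\{\cW,\cW'\}$ with respect to $\mathsf F\otimes\mathsf F$. This is symmetric, so $\mathsf P$ is reversible.

\paragraph{Mixing in a leaf.}
We use the following result of \citet[Section~4.2]{mathe2007}. Let a density on the unit ball of $\R^n$ have a concave, $L$-Lipschitz logarithm, where $L\ge\sqrt{n+1}$. Then a proposal of the ball walk with radius $1/L$ stays in the ball with probability at least $0.3$ from every point, and the Metropolis chain has conductance at least $0.0025/(L\sqrt{n+1})$.

After rescaling, this applies to every $\nu_j$ on a leaf where $V$ is convex. By Cheeger's inequality \citep{lawler1988}, the lazy chain has relaxation time $O(dL^2)$. From any point, it moves with probability at least $0.15/e$ per step, and after its first move its law has density at most $10L^ne^{2L}$ with respect to $\nu_j$. Thus $O(dL^2(L+d\log L))=K^{O(1)}$ steps ensure
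\[
\sup_x\|\mathsf K_j(x,\cdot)-\nu_j\|_{\rm TV}\le1/(2k).
\]
This fixes the number of steps in $\mathsf K_j$. If the leaf is a point, there is nothing to prove.

\paragraph{The weights.}
Consider a backward path in a leaf $\ell$ where $V$ is convex. Let $f=e^{-V/k}$ and $Z_j=\int_\ell f^j$. The oscillation of $V$ is at most $2L\le k$, so $\sup f\le e\inf f$ and
\[
\mathsf K_jf(x)\le(1+1/k)\,\nu_j(f)=(1+1/k)\,Z_{j+1}/Z_j\qquad\text{for all }x\in\ell .
\]
Successive conditioning gives
\[
\E\prod_{j=1}^kf(x_{j-1})\le e\,\frac{Z_{k+1}}{Z_1}=e\,\frac{Z_k}{Z_0}\,\frac{\nu_k(f)}{\nu_0(f)}\le e^2\,\frac{Z_k}{\vol(\ell)} .
\]
To compare $Z_k$ with $Z$, put $\lambda=1/(2L)$. Let $v$ range over the vectors of length less than $\lambda R$ that are orthogonal to the direction of $\ell$. The map $(x,v)\mapsto(1-\lambda)x+v$, $x\in\ell$, is injective, takes values in $B_R$ and has Jacobian $(1-\lambda)^{d-m}\ge\frac12$. It moves $x$ by at most $2\lambda R$ and so changes $V$ by at most $1$. Hence $Z\ge(2e)^{-1}\lambda^m\vol(B_R^m)Z_k$, and
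\[
\E\,\cW\le\Gamma Z,\qquad\Gamma=2e^3(2L)^m .
\]
By Markov's inequality, a backward path from any $x$ has $\cW\le2\Gamma Z$ with probability at least $p/2$.

\paragraph{Minorisation.}
If $\cW$ and $\cW'$ are both at most $2\Gamma Z$, the acceptance probability is at least $\cW'/(2\Gamma Z)$. By independence and \eqref{eq:ais}, for every Borel set $E$,
\[
\mathsf P(x,E)\ge\frac p2\cdot\frac1{2\Gamma}\,\mathsf B(\cW\le2\Gamma Z,\ x_k\in E)\ge\frac{p^2}{8\Gamma}\,\pi_R(E).
\]
Since $16e^3<400$, this proves the claim.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Notation introduced here is local to this subsection. For a unit vector $w$, write $t=w\T x$ and $\cV_w=\{x:|t|\le\gamma|x|\}$. We construct below the following ingredients:
\begin{itemize}
\item numbers $t_*,A\in\R$, $\gamma\in(0,1)$ and $\varkappa>0$;
\item a radial function $\Phi_0\ge0$;
\item a smooth function $h$ on $\R$ with $\frac12\le h''\le\beta$ and bounded $h'''$;
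\item a convex function $g_1(x)\ge h(t)$ with $\beta$-Lipschitz gradient.
\end{itemize}
The numbers, $h$ and the radial profile of $\Phi_0$ depend only on $\beta$. They satisfy
\begin{equation}\label{eq:deep}
\tfrac12t_*^2+A-h(t_*)\le-1 .
\end{equation}
Moreover, at every $x$ at distance less than $\varkappa$ from $\cV_w$, we have $g_1(x)=\Phi_0(x)+h(t)$ and
\begin{equation}\label{eq:tangent}
g_1(x)+\nabla g_1(x)\T(t_*w-x)+\frac{|\nabla g_1(x)|^2}{2\beta}\le A .
\end{equation}
Note that such points satisfy $|t|\le\gamma|x|+2\varkappa$. We first deduce the theorem from these properties.

\paragraph{Inserting a mode.}
As in smooth convex interpolation \citep{taylor2017}, we work with convex conjugates. Let $g_2(x)=A+\frac\beta2|x-t_*w|^2$, and let $g$ be the largest convex function below both $g_1$ and $g_2$. Its conjugate $\max\{g_1^*,g_2^*\}$ is $(1/\beta)$-strongly convex, so $\nabla g$ is $\beta$-Lipschitz. Inequality \eqref{eq:tangent} says that the tangent plane of $g_1$ at $x$ lies below $g_2$, and then $g(x)=g_1(x)$. Thus $\Phi_1=g-h(t)$ equals $\Phi_0$ at distance less than $\varkappa$ from $\cV_w$.

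Below, $c_\beta$ and $C_\beta$ are positive constants depending only on $\beta$. By \eqref{eq:deep} and $g\le g_2$,
\begin{equation}\label{eq:well}
\tfrac12|x|^2+\Phi_1(x)\le-\tfrac12\qquad\text{for }|x-t_*w|\le c_\beta .
\end{equation}
For a lower bound, let $l(t)=h(t_*)+h'(t_*)(t-t_*)-A$. Since $h''\le\beta$, we have $g_2\ge h(t)-l(t)$. Since $h''\ge\frac12$, the tangent of $h$ at any $t_0$, lowered by $|l(t_0)|+h'(t_*)^2$, lies below both $h$ and $h-l$, and hence below $g$. Taking $t_0=w\T x$ gives
\begin{equation}\label{eq:proper}
\Phi_1(x)\ge-C_\beta(1+|x|).
\end{equation}

\paragraph{Scaling and smoothing.}
Let $\lambda=d^{3/4}$ and let $\varphi$ be the probability density proportional to $(1-|y|^2)_+^2$; a beta integral gives $\int|\nabla\varphi|\le d+4$. For a function $f$, let $\bar f$ be the convolution of $\lambda^2f(\cdot/\lambda)$ with $\varphi$. The hard instance is $\Phi_w=\bar\Phi_1=\phi+\psi$, where $\psi=\bar g$ and $\phi=-\overline{h(w\T\cdot)}$ depends only on $t$.

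For large $d$, $\Phi_w$ equals the radial function $\bar\Phi_0\ge0$ on a neighbourhood of $\cV_w$. We have $0\preceq\nabla^2\psi\preceq\beta I$, and $\nabla^2\psi$ is $\beta(d+4)$-Lipschitz. The derivatives of $\phi$ of orders $0$ to $3$ are at most $C_\beta d^4$ for $|t|\le3d^2$. Also $|\nabla\psi(0)|=|\phi'(0)|$, because $\Phi_w$ is radial near $0$. Hence $\Phi_w\in\cC(d,1,\beta,d^5,d)$ for large $d$.

The convolution changes $\lambda^2\Phi_1(\cdot/\lambda)$ by at most $\beta/2$. For large $d$, the ball in \eqref{eq:well}, dilated by $\lambda$, lies in $B_R$ and contains a unit cube. Therefore $Z\ge\exp(d^{3/2}/2-\beta)$. On $\cV_w$, and by \eqref{eq:proper} also on $B_R^c$, we have $V\ge|x|^2/4$, and $\int e^{-|x|^2/4}dx\le4^d$. It follows that $\pi(B_R^c)$, $\pi(\cV_w)$ and $\pi_R(\cV_w)$ are all at most $e^{-d}$ for large $d$.

\paragraph{Indistinguishability.}
Let $w$ be uniform on the sphere. Then $1-w_1^2$ has the beta distribution with parameters $(\frac{d-1}2,\frac12)$, which is stochastically larger than the one with parameters $(\frac{d-1}2,1)$. So for every fixed $x$,
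\[
\Prob(x\notin\cV_w)\le(1-\gamma^2)^{(d-1)/2}.
\]
Run the algorithm with the answers of $\bar\Phi_0$, which do not depend on $w$. By a union bound and averaging, there is a $w$ for which all queries and the output lie in $\cV_w$ with probability at least $1-(n+1)(1-\gamma^2)^{(d-1)/2}$. On this event, the run on $\Phi_w$ is identical. The set $\cV_w$ then witnesses the stated total variation distance, provided that
\begin{equation}\label{eq:rate}
-\log(1-\gamma^2)\ge4c_0I(\beta).
\end{equation}
It remains to construct ingredients satisfying \eqref{eq:rate}. For $2<\beta<40^4$, the instances for $\beta=2$ can be used after decreasing $c_0$, so two cases are left.

\paragraph{The case $1<\beta\le2$.}
Write $\br{y}=(1+|y|^2)^{1/2}$. With a small absolute constant $\zeta\le1/16$, put
\[
t_*=\frac{28}{\beta-1},\qquad A=12t_*,\qquad\theta=\frac1{\log t_*}\le\frac13,\qquad\rho^2=\frac{\zeta\theta^2}A,\qquad\gamma=\frac\rho4,\qquad\varkappa=\frac18 .
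\]
Then $\gamma^2=\zeta/(192\,t_*\log^2t_*)$, which gives \eqref{eq:rate}. Define
\[
\Omega(v)=\frac A\theta\big\{(1+v)^{(1+\theta)/2}-1\big\},\qquad\omega(s)=\Omega(s^2),\qquad\Phi_0(x)=\omega(\rho|x|),
\]
and define $h$ by $h(0)=h'(0)=0$ and $h''(t)=\beta-\frac\theta4\br t^{\theta-1}$. Since $\int_0^{t_*}\frac\theta4\br t^{\theta-1}dt\le t_*^\theta/4<1$, we have $h(t_*)\ge\frac\beta2t_*^2-t_*$. The left side of \eqref{eq:deep} is therefore at most $-14t_*+13t_*\le-1$. Differentiation gives
\begin{equation}\label{eq:omega}
A\br s^{\theta-1}\le\omega''(s)=\frac{1+\theta s^2}{1+s^2}\,\frac{\omega'(s)}s\le\frac{\omega'(s)}s=\frac{A(1+\theta)}\theta\br s^{\theta-1}\le\frac{2A}\theta\br s^{\theta-1}.
\end{equation}

The sum $\Phi_0+h(t)$ has too much curvature near the axis $\R w$, so we modify it there. Let $Y=\rho(x-tw)$. Fix a smooth $\chi\ge0$ that is supported in $[-2,2]$ and satisfies $\chi(\tau)=\tau^2$ on $[-1,1]$. Put
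\[
u=\br Y^2\chi(t/\br Y),\qquad g_1=h(t)+\Omega(|Y|^2+\rho^2u).
\]
Then $g_1\ge h(t)$, and $g_1=\Phi_0+h(t)$ on $\{|t|<\br Y\}$. This set contains the $\varkappa$-neighbourhood of $\cV_w$, because $|t|\le\gamma|x|+\frac14$ implies $|t|\le(|Y|+1)/2$.

To bound the Hessian, write $g_1=h(t)+\omega(|Y|)+E$, where
\[
E=\rho^2u\int_0^1\Omega'(v_\sigma)\,d\sigma,\qquad v_\sigma=|Y|^2+\sigma\rho^2u .
\]
In the variables $(t,Y)$, the $j$th derivatives of $u$ and $v_\sigma$ are $O(\br Y^{2-j})$ for $j=0,1,2$. Also $|\Omega^{(j)}(v_\sigma)|=O(A\theta^{-1}\br Y^{1+\theta-2j})$ for $j=1,2,3$. The product rule gives $\|\nabla^2_{(t,Y)}E\|=O(\zeta\theta\br Y^{\theta-1})$. On the support of $E$ we have $\br t\le3\br Y$. For small enough $\zeta$, therefore,
\[
\|\nabla^2_{(t,Y)}E\|\le\tfrac\theta4\min\{\br t^{\theta-1},\br Y^{\theta-1}\}.
\]
With \eqref{eq:omega} and the definition of $h''$, this yields $0\preceq\nabla^2_{(t,Y)}g_1\preceq\diag(\beta,3A\theta^{-1}I)$. In the variable $x$ the second block is multiplied by $\rho^2$, and $3A\rho^2/\theta=3\zeta\theta\le\beta$. So $g_1$ is convex with $\beta$-Lipschitz gradient.

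We now check \eqref{eq:tangent} on $\{|t|<\br Y\}$. Let $s=\rho|x|$, so that $|t|\le\br s$. Here $\nabla g_1=h'(t)w+\mu x$, with $\mu=\rho^2\omega'(s)/s\le2\zeta\theta\br s^{\theta-1}$. The left side of \eqref{eq:tangent} equals
\[
-\Big\{th'-h-\frac{h'^2}{2\beta}\Big\}-\{s\omega'-\omega\}+t_*(h'+\mu t)+\frac{2\mu th'+\mu^2|x|^2}{2\beta}.
\]
The first brace is $\int_0^t\{\tau-h'(\tau)/\beta\}h''(\tau)\,d\tau\ge0$. For the other terms, \eqref{eq:omega} and $|h'(t)|\le\beta|t|$ give
\begin{gather*}
s\omega'-\omega=\int_0^s\tau\,\omega''(\tau)\,d\tau\ge\tfrac A2\br s^{1+\theta}-A,\qquad t_*(h'+\mu t)\le3t_*\br s\le\tfrac A4\br s^{1+\theta},\\
\frac{2\mu th'+\mu^2|x|^2}{2\beta}\le\mu\br s^2+\frac{\mu^2s^2}{2\rho^2}\le2\zeta\br s^{1+\theta}+2\zeta A\br s^{2\theta}\le\tfrac A4\br s^{1+\theta}.
\end{gather*}
The total is at most $A$, as required.

\paragraph{The case $\beta\ge40^4$.}
Put $\varsigma=(96/\beta)^{1/2}$, $t_*=1+\varsigma$, $A=-3$, $\gamma=1-2\varsigma$ and $\varkappa=\varsigma/2$. Then $1-\gamma^2\le4\varsigma\le\beta^{-1/4}$, which gives \eqref{eq:rate}. With $\sigma=(|x|-1)_+$, let
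\[
\Phi_0=\tfrac\beta8\sigma^2,\qquad h(t)=\tfrac\beta8(t-t_*)^2,\qquad g_1=\Phi_0+h(t).
\]
The function $g_1$ is convex with $(\beta/2)$-Lipschitz gradient, and \eqref{eq:deep} holds because $t_*\le2$. Using $|\nabla g_1|^2\le2h'^2+2|\nabla\Phi_0|^2$, the left side of \eqref{eq:tangent} is at most
\[
-\tfrac\beta{16}\{(t-t_*)^2+\sigma^2\}+\tfrac\beta4\sigma\,(t_*t/|x|-1),
\]
where the last term is absent if $|x|\le1$. Since $t\le1+\sigma$, we have $(t_*-t)+\sigma\ge\varsigma$, so the first term is at most $-\beta\varsigma^2/32=-3$. If $|x|>1$ and $|t|\le\gamma|x|+2\varkappa$, then $t/|x|\le1-\varsigma\le1/t_*$, so the last term is not positive. This proves \eqref{eq:tangent} and completes the proof.

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Let $\eta=(1-\beta)/6$, and let $\kappa$ denote quantities bounded by $K_0^{O(1)}$, which may change from one occurrence to the next. A gradient or a Hessian--vector product of $\Phi$ costs $O(d)$ calls by finite differences. Since $\nabla^2\Phi$ is bounded and Lipschitz, shortening the step makes the error uniformly as small as desired at no further cost. All estimates below have positive slack, which absorbs this error.

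(i) Draw independent points $y_i\sim\Nor(0,M^2I_d)$. A ball in $\cN$ of radius $\eta/(2M)$ with centre in $\{|a|\le M\}$ contains $P_\cN y_i$ with probability at least $K_0^{-O(r)}$, and $K_0^{O(r)}$ such balls cover $\{|a|\le M\}$. Hence $K_0^{O(r)}$ points hit all these balls with probability at least $1-\varepsilon/2$. Let $F=\phi(P_\cN\,\cdot)+q$, $G_i=\nabla^2F(y_i)$ and $D_i=\nabla^2\Phi(y_i)$. The family $(G_i)$ is $r$-structured and $0\preceq D_i-G_i\preceq\beta I$. Because $\nabla^2\phi=0$ for $|a|\ge M$, on the event above every $x\in\R^d$ has an $i$ with $\|\nabla^2F(x)-G_i\|\le\eta$.

Run the iteration for \eqref{eq:sdp}, performing each search by the power method applied to $\kappa I-D_i-A\succeq0$. With a random start and $\kappa\log(d/\epsilon')$ products, this finds a Rayleigh quotient within $\eta/2$ of the smallest eigenvalue of $D_i+A$, except with probability $\epsilon'$ \citep{kuczynski1992}. We accept the vector if its computed quotient is at most $-5\eta/4$, which meets the requirement on the search. By Proposition~\ref{prop:convexify}(ii) with $\Lambda=3M$, the iteration can be capped at $\kappa$ updates. Taking $\epsilon'=K_0^{-O(r)}$ makes the total failure probability at most $\varepsilon$ and gives the stated number of calls. The resulting subspace $\cS$ has dimension at most $3r/\eta$, and on $\cS^\perp$ we have $\nabla^2V\succeq(1-\eta-\beta-3\eta)I=2\eta I$.

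(ii) Suppose that (i) has succeeded. Write $x=(s,u)\in\cS\times\cS^\perp$ and $m=\dim\cS$. We have $\|\nabla^2V\|\le4M$, and $V(s,\cdot)$ is $2\eta$-strongly convex. We use the following result of \citet[Theorem~49 and the remarks following it]{andrieu2024}. For a $\mu$-strongly convex potential on $\R^n$ with $L'$-Lipschitz gradient and minimiser $u_*$, random-walk Metropolis with proposal variance $1/(L'n)$, started from $\Nor(u_*,I/L')$, reaches total variation error $\epsilon'$ in $O\big((nL'/\mu)\log\{nL'/(\mu\epsilon')\}\big)$ steps. Locating $u_*$ by gradient descent, we can therefore draw $u$ given $s$, for $|s|\le\kappa\sqrt d$, with error $\epsilon'$ in $\kappa d\log(d/\epsilon')$ calls. We take $\epsilon'$ equal to $\varepsilon$ divided by the total number of draws, and may then treat the draws as exact.

Let $U(s)=-\log\int e^{-V(s,u)}du$. Then
\[
\nabla U=\E[\nabla_sV\mid s],\qquad\nabla^2U=\E[\nabla_s^2V\mid s]-\Cov(\nabla_sV\mid s).
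\]
By the Poincar\'e inequality, the covariance has norm at most $8M^2/\eta$. So $\|\nabla^2U\|\le\kappa$, and by Chebyshev's inequality $\kappa/(\epsilon_1^2\epsilon_2)$ conditional draws estimate $\nabla U(s)$ within $\epsilon_1$, except with probability $\epsilon_2$.

Define $U_0$ like $U$ but with $\phi$ removed. It is $1$-strongly convex by Pr\'ekopa's theorem, $\nabla^2U_0\preceq4MI$, and its minimiser satisfies $|s_0|\le|\nabla U_0(0)|\le\kappa\sqrt d$. The difference $U-U_0$ is bounded by $M$ and has Hessian at most $\kappa$ in norm, so its gradient is at most $\kappa$ by Taylor's formula. Gradient descent from $0$, with step $1/(4M)$ and estimates of $\nabla U$ of accuracy $1$, thus satisfies
\[
|s^{(j+1)}-s_0|\le\{1-1/(4M)\}\,|s^{(j)}-s_0|+\kappa .
\]
After $\kappa\log2d$ steps it is within $\kappa$ of $s_0$. The marginal density of $s$ is at most $e^{2M}$ times the density proportional to $e^{-U_0}$. By Gaussian concentration, a cube of side $\kappa$ around the last iterate has posterior mass at least $1-\varepsilon$. On this cube, $|\nabla U|\le\kappa$.

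Divide the cube into $\kappa^m$ subcubes of side $\varepsilon/\kappa$, and estimate $\nabla U$ within $\varepsilon/\kappa$ at their centres. Riemann sums along lattice paths, which have length at most $\kappa$, give a piecewise constant function that equals $U$ on the cube up to an additive constant and an error $O(\varepsilon)$. Draw $s$ from the corresponding density, and then $u$ given $s$. There are $\kappa^m+\kappa\log2d$ gradient estimates, and we take $\epsilon_2$ equal to $\varepsilon$ divided by this number. The total error is $O(\varepsilon)$ and the cost is as stated. Rescaling $\varepsilon$ proves (ii).

(iii) Let $\Phi(x)=-\mu\T x$ with $\mu\sim\Nor(0,9I_d)$, so that $\pi=\Nor(\mu,I_d)$ and $|\mu|\le4\sqrt d$ with probability tending to one. Each call is a linear measurement of $\mu$. After at most $d/2$ adaptive calls, the conditional law of $\mu$ is Gaussian with covariance $9P$, where $P$ is a projection of rank at least $d/2$. Hence any output $X$ satisfies $|X-\mu|^2\ge4d$ with probability tending to one, while the probability of this event under $\pi$ tends to zero.

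\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2024)]{andrieu2024} Andrieu, C., Lee, A., Power, S., Wang, A.Q.: Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. Ann. Appl. Probab. 34, 4022--4071 (2024)

\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008} Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. 74, 97--114 (2008)

\bibitem[Constantine et~al.(2016)]{constantine2016} Constantine, P.G., Kent, C., Bui-Thanh, T.: Accelerating Markov chain Monte Carlo with active subspaces. SIAM J. Sci. Comput. 38, A2779--A2805 (2016)

\bibitem[Cui et~al.(2014)]{cui2014} Cui, T., Martin, J., Marzouk, Y.M., Solonen, A., Spantini, A.: Likelihood-informed dimension reduction for nonlinear inverse problems. Inverse Probl. 30, 114015 (2014)

\bibitem[Cui et~al.(2016)]{cui2016} Cui, T., Law, K.J.H., Marzouk, Y.M.: Dimension-independent likelihood-informed MCMC. J. Comput. Phys. 304, 109--137 (2016)

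\bibitem[Cui and Tong(2022)]{cuitong2022} Cui, T., Tong, X.T.: A unified performance analysis of likelihood-informed subspace methods. Bernoulli 28, 2788--2815 (2022)

\bibitem[Fazel et~al.(2001)]{fazel2001} Fazel, M., Hindi, H., Boyd, S.P.: A rank minimization heuristic with application to minimum order system approximation. In: Proc. American Control Conference, pp. 4734--4739 (2001)

\bibitem[Fornasier et~al.(2012)]{fornasier2012} Fornasier, M., Schnass, K., Vyb\'iral, J.: Learning functions of few arbitrary linear parameters in high dimensions. Found. Comput. Math. 12, 229--262 (2012)

\bibitem[Gallego(2026)]{gallego2026} Gallego, V.: CONGA: compiling Gaussian fiber geometry for structured Bayesian inference. arXiv:2611.20995 (2026)

\bibitem[Ge et~al.(2018)]{ge2018} Ge, R., Lee, H., Risteski, A.: Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. In: Advances in Neural Information Processing Systems 31 (2018)

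\bibitem[He and Zhang(2025)]{he2025} He, Y., Zhang, C.: On the query complexity of sampling from non-log-concave distributions. In: Conference on Learning Theory (2025)

\bibitem[Koehler et~al.(2022)]{koehler2022} Koehler, F., Lee, H., Risteski, A.: Sampling approximately low-rank Ising models: MCMC meets variational methods. In: Conference on Learning Theory (2022)

\bibitem[Kuczy\'nski and Wo\'zniakowski(1992)]{kuczynski1992} Kuczy\'nski, J., Wo\'zniakowski, H.: Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. 13, 1094--1122 (1992)

\bibitem[Lawler and Sokal(1988)]{lawler1988} Lawler, G.F., Sokal, A.D.: Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. Trans. Amer. Math. Soc. 309, 557--580 (1988)

\bibitem[Lov\'asz and Vempala(2007)]{lovasz2007} Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms 30, 307--358 (2007)

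\bibitem[Math\'e and Novak(2007)]{mathe2007} Math\'e, P., Novak, E.: Simple Monte Carlo and the Metropolis algorithm. J. Complexity 23, 673--696 (2007)

\bibitem[Muirhead(1982)]{muirhead1982} Muirhead, R.J.: Aspects of Multivariate Statistical Theory. Wiley, New York (1982)

\bibitem[Neal(1996)]{neal1996} Neal, R.M.: Sampling from multimodal distributions using tempered transitions. Stat. Comput. 6, 353--366 (1996)

\bibitem[Neal(2001)]{neal2001} Neal, R.M.: Annealed importance sampling. Stat. Comput. 11, 125--139 (2001)

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983} Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

\bibitem[Rue et~al.(2009)]{rue2009} Rue, H., Martino, S., Chopin, N.: Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. J. R. Stat. Soc. B 71, 319--392 (2009)

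\bibitem[Spantini et~al.(2015)]{spantini2015} Spantini, A., Solonen, A., Cui, T., Martin, J., Tenorio, L., Marzouk, Y.: Optimal low-rank approximations of Bayesian linear inverse problems. SIAM J. Sci. Comput. 37, A2451--A2487 (2015)

\bibitem[Stuart(2010)]{stuart2010} Stuart, A.M.: Inverse problems: a Bayesian perspective. Acta Numer. 19, 451--559 (2010)

\bibitem[Taylor et~al.(2017)]{taylor2017} Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 307--345 (2017)

\bibitem[Vence-Nogueira(2026)]{vence2026} Vence-Nogueira, R.: The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381 (2026)

\bibitem[Wang et~al.(2026)]{wang2026} Wang, H., Jiang, J., Liu, J., Li, J.: Gradient-free MCMC exploiting low-dimensional Gaussian and non-Gaussian posterior structure. arXiv:2611.31792 (2026)

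\bibitem[Zahm et~al.(2022)]{zahm2022} Zahm, O., Cui, T., Law, K., Spantini, A., Marzouk, Y.: Certified dimension reduction in nonlinear Bayesian inverse problems. Math. Comp. 91, 1789--1835 (2022)

\end{thebibliography}

\end{document}
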